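# Tighter Upper Bounds and Sum Capacity Results for the Two-Cell Downlink with Finite Backhaul Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian downlink in which a central processor serves two users through two base stations over backhaul links of finite capacity. We prove three upper bounds on its sum capacity. The first holds for every invertible channel matrix and adds two constraints to the bound of Yang, Liu, Kang and Shamai. The other two hold under explicit conditions and meet known achievable rates. For almost every channel, they give the sum capacity on an open set of backhaul pairs in which one link can carry both messages. For symmetric channels with equal links, they give the sum capacity on an interval of medium backhaul capacities, provided the interference or the power is below an explicit level. In these cases, apart from at most one point of the interval, the sum capacity is strictly below the earlier bound.

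## I. Introduction

Multicell processing combats inter-cell interference by encoding the signals of several base stations jointly. With unlimited backhaul, the downlink is a MIMO broadcast channel. With finite backhaul, its capacity is open even for two base stations and two users. The available schemes include compression of dirty-paper codewords [3], [4], reverse compute-and-forward [5], and correlated codewords, proposed in [6] and corrected and extended in [7]. The capacity is known to within a constant gap [7], [8].

On the converse side, Yang, Liu, Kang and Shamai [1] combined four cuts with Ozarow's auxiliary variable [12] to bound the sum capacity. Their journal paper [2] treats the capacity region with the same groups of tools. When there is a single receiver, Ozarow's method yields exact capacities below the cut-set bound [9]–[11]. We know of no such result for two users and an invertible channel matrix.

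In [1], the broadcast channel is optimized separately from the backhaul constraints. However, a code that comes close to the broadcast sum capacity must have a particular structure, and this structure costs backhaul. In this paper, we quantify that cost in three ways.

- Theorem 1 adds two constraints to the bound of [1], for every invertible channel matrix.
- Theorem 2 gives the sum capacity, under explicit conditions, when one link can carry both messages. For almost every channel, the conditions hold on an interval of capacities of the other link (Corollary 1).
- Theorem 3 gives the sum capacity, under explicit conditions, when both links are limited. Corollary 2 verifies the conditions for two families of symmetric channels.

The achievable schemes are known, and our contribution is the converses. Our explicit comparisons are with the formulas of [1]. Where our bounds equal the sum capacity, no other converse, including that of [2], can be lower.

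## II. System Model

We use the 2-user Gaussian multiple access diamond channel of [1]. The source holds independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. It sends Relay $k$ an index of rate $C_k$, which is a function of $(W_1,W_2)$. The relay maps this index to a codeword $X_k^n$ with $\frac1n\sum_iX_{ki}^2\le P_k$. The destinations receive
$$Y_1=X_1+aX_2+U_1,\qquad Y_2=bX_1+X_2+U_2,$$
where $U_1,U_2$ are standard Gaussian noises, $a,b\ne0$, and $P_1,P_2>0$. Destination $k$ must recover $W_k$ from $Y_k^n$ with vanishing average error probability.

We write $R=R_1+R_2$ and denote the sum capacity by $C^{\rm sum}$. Rates are in nats, except in Section IV.

Two relabelings preserve $C^{\rm sum}$. Negating $X_2$ and $Y_2$ replaces $(a,b)$ by $(-a,-b)$. Exchanging the users and rescaling the inputs gives
$$(a,b,P_1,P_2)\to(1/a,\,1/b,\,b^2P_1,\,a^2P_2).\tag{1}$$

## III. Upper Bounds on the Sum Capacity of the 2-User Gaussian Multiple Access Diamond Channel

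Let $a_1=a$, $a_2=b$, $h_1=(1,a)^T$ and $h_2=(b,1)^T$. Define
$$K_\rho=\begin{bmatrix}P_1&\rho\sqrt{P_1P_2}\\ \rho\sqrt{P_1P_2}&P_2\end{bmatrix},\qquad V_k=1+h_k^TK_\rho h_k,\qquad \psi(\rho)=\tfrac12\log\frac1{1-\rho^2}.$$
Let $C^{\rm sum}_{\rm MIMO}(\rho)$ be the sum capacity of the broadcast channel under the covariance constraint $K_\rho$. Further define
$$\begin{aligned}
f_A(\rho)&=C_1+\tfrac12\log\big(1+\max\{a^2,1\}(1-\rho^2)P_2\big),\\
f_B(\rho)&=C_2+\tfrac12\log\big(1+\max\{b^2,1\}(1-\rho^2)P_1\big),\\
f_C(\rho)&=C_1+C_2-\psi(\rho).
\end{aligned}$$
For $x=a,b$, let $\rho_x\in(-1,1)$ solve $\rho/(1-\rho^2)=x\sqrt{P_1P_2}$, and let $\mathcal A_x$ be the closed interval between $0$ and $\rho_x$.

We use Theorem 1 of [1] in the form established by its proof. Let $\rho$ be a limit point of $\sum_iE[X_{1i}X_{2i}]/(n\sqrt{P_1P_2})$ along a sequence of codes achieving $R$. Then
$$\begin{aligned}
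R&\le\min\{f_A(\rho),f_B(\rho),f_C(0),C^{\rm sum}_{\rm MIMO}(\rho)\},\\
R&\le\tfrac12\big(f_C(\rho)+C^{\rm sum}_{\rm MIMO}(\rho)\big)\quad\text{if }\rho\in\mathcal A_a\cup\mathcal A_b.
\end{aligned}\tag{2}$$
The resulting upper bound is at least
$$B^*=\sup_{|\rho|<1}\min\{f_A(\rho),f_B(\rho),f_C(\rho),C^{\rm sum}_{\rm MIMO}(\rho)\}.$$
So is any refinement of (2) that enlarges the sets $\mathcal A_x$ or uses other convex combinations of these four functions. We therefore compare our results with $B^*$.

### A. Tighter cross cuts

Let $\tilde f_A,\tilde f_B$ be $f_A,f_B$ with $\max$ replaced by $\min$. For $ab\neq1$ and $|\rho|<1$, put $V_{12}=h_1^TK_\rho h_2$ and $D=V_1V_2-1-V_{12}^2$, and define
$$r=\frac{2V_{12}}{D+\sqrt{D^2-4V_{12}^2}},\qquad \theta_x=\frac{\min\{(x-r)^2,(1-xr)^2\}}{\max\{(x-r)^2,(1-xr)^2\}},\quad x=a,b.$$
The number $r$ is the worst noise correlation in Sato's bound [13], and
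$$C^{\rm sum}_{\rm MIMO}(\rho)=\tfrac12\log\frac{V_1V_2-(V_{12}+r)^2}{1-r^2}.\tag{3}$$

**Theorem 1.** *Let $ab\ne1$. If $R$ is achievable, then some $\rho\in[-1,1]$ satisfies (2) and, when $|\rho|<1$, also*
$$R\le(1-\theta_a)C^{\rm sum}_{\rm MIMO}(\rho)+\theta_a\tilde f_A(\rho),\qquad R\le(1-\theta_b)C^{\rm sum}_{\rm MIMO}(\rho)+\theta_b\tilde f_B(\rho).\tag{4}$$

*Proof:* See Appendix A.

Thus, near the broadcast sum capacity, a cross cut is governed by the weaker of its two links, whereas (2) uses the stronger one.

In particular, achieving $C_\infty=\max_\rho C^{\rm sum}_{\rm MIMO}(\rho)$ forces $\rho$ to be a maximizer. If $|\rho|<1$ and $\theta_b>0$ there, then
$$C_2\ge C_\infty-\tfrac12\log\big(1+\min\{b^2,1\}(1-\rho^2)P_1\big).\tag{5}$$
Sending both messages to both relays shows that $C_1,C_2\ge C_\infty$ suffices. Hence (5) is nearly sharp when $b^2P_1$ is small.

### B. One backhaul link of large capacity

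For $|\rho|<1$, define
$$\tilde P=(1-\rho^2)P_1,\quad t=\rho\sqrt{P_1/P_2},\quad B_1=1+\tilde P,\quad B_2=1+b^2\tilde P,\quad \chi_k(\rho)=\tfrac12\log\frac{V_k}{B_k},$$
$$\nu=a-b+(1-b^2)t-b(1-ab)\tilde P,\qquad \zeta=\frac{\nu^2}{(1-ab)^2B_1B_2}.$$
Here $\chi_k$ is $I(X_2;Y_k)$ for a Gaussian input of covariance $K_\rho$.

**Theorem 2.** *Let $|b|<1$, $ab\neq1$ and $|\rho|<1$. Suppose that $k\in\{1,2\}$ and $\mu\in(0,1]$ satisfy*
$$\chi_k(\rho)>\chi_{3-k}(\rho),\qquad(1-\mu)\chi_k'(\rho)=\frac{\rho P_1}{B_1},\qquad \mu\ge\min\{\zeta,1/\zeta\}.\tag{6}$$
*Then, for all $C_1,C_2$,*
$$C^{\rm sum}\le\chi_k(\rho)+\tfrac12\log B_1+\mu\big(C_2-\chi_k(\rho)\big).\tag{7}$$
*Equality holds if $C_2=\chi_k(\rho)$ and $C_1\ge C_2+\frac12\log B_1$.*

**Corollary 1.** *Let $|b|<1$, $ab\ne1$ and $a^2(1+b^2P_1)\ne1+P_1$. Let $k$ maximize $\chi_k(0)$. For every sufficiently small $\rho\ne0$ with the sign of $a_k$, if $C_2=\chi_k(\rho)$ and $C_1\ge C_2+\frac12\log B_1$, then*
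$$C^{\rm sum}=C_2+\tfrac12\log\big(1+(1-\rho^2)P_1\big)<B^*.$$
*These pairs $(C_1,C_2)$ include a nonempty open set.*

*Proof:* See Appendix B.

The relabeling (1) covers $|b|>1$. Therefore, for almost every $(a,b,P_1,P_2)$, there is an open set of backhaul pairs on which the bound of [1] is loose and ours is exact.

Theorems 1 and 2 are proved by moving continuously from the channel of one user to that of the other, using the I-MMSE relation [14], [15]. Such paths were used for broadcast converses in [16]. Here the broadcast cut and a cross cut are evaluated along the same path, so they involve the same estimation errors and can be bounded jointly.

### C. Two backhaul links of medium capacity

Let $\rho\in[0,1)$; negative correlations are covered by negating $(a,b)$. Write $\bar k=3-k$. For $u_1,u_2>0$, define
$$M_k=1+a_k^2(1-\rho^2)P_{\bar k},\qquad \phi_k=\tfrac12\log\frac{V_k}{M_k},\qquad \beta_k=1+a_k\rho\sqrt{P_{\bar k}/P_k},$$
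$$g_k=\sqrt{\frac{\rho}{(1-\rho^2)P_k}},\qquad j=g_1g_2,\qquad c_k=g_k(1+\rho)\Big[\frac{M_k}{\beta_k}-a_k(1-\rho)\sqrt{P_1P_2}\Big],$$
$$\tilde a_k=\frac{(1+\rho)(a_k-j)}{\beta_k},\qquad \sigma_k^2=1-c_k^2-\frac{M_k^2}{\beta_k^2u_k},$$
$$\kappa_k=\frac{\tilde a_k^2\big((1-\rho)P_{\bar k}+u_{\bar k}\big)}{\sigma_k^2-\tilde a_k^2u_{\bar k}},\qquad \omega=\frac{1+\rho}{1-\rho}\big(1+g_1^2u_1+g_2^2u_2\big)-1.$$
Here $\phi_k$ is $I(X_k;Y_k)$ for a Gaussian input of covariance $K_\rho$.

**Theorem 3.** *Suppose that $\rho\in[0,1)$, $\lambda\ge0$ and $u_1,u_2>0$ satisfy, for $k=1,2$, the conditions $\beta_k\ne0$, $\sigma_k^2>\tilde a_k^2u_{\bar k}$, and*
$$\frac{\partial(\phi_1+\phi_2)}{\partial\rho}=(1+\lambda)\psi'(\rho),\qquad \frac{\partial(\phi_1+\phi_2)}{\partial P_k}\ge0,\tag{8}$$
$$\kappa_k+(\lambda-1)^+\omega\le1,\qquad \kappa_1+\kappa_2+(\lambda-1)^+\omega\le\lambda.\tag{9}$$
*Then, for all $C_1,C_2$,*
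$$C^{\rm sum}\le\phi_1+\phi_2-\psi(\rho)+\frac{\lambda}{1+\lambda}(C_1+C_2-\phi_1-\phi_2).\tag{10}$$
*Equality holds if $C_1=\phi_1$ and $C_2=\phi_2$.*

*Proof:* See Appendix C.

The proof combines three techniques:

1. Ozarow's auxiliary variable, as in [1], [9], [10].
2. The genie of the noisy-interference converses [17]–[19].
3. The entropy power inequality (EPI), written as a contraction of divergence.

The converses in [17]–[19] need independent inputs, each carrying its own message. Here both inputs may depend on both messages. We control this dependence by choosing Ozarow's variable so that it also acts as a genie.

For the symmetric channel $a=b$, $P_1=P_2=P$, we drop the index $k$ and may assume $a>0$. Then
$$V=1+(1+a^2+2a\rho)P,\qquad M=1+a^2(1-\rho^2)P,\qquad \phi(\rho)=\tfrac12\log\frac VM.$$
The equation in (8) becomes
$$\lambda=\lambda(\rho)=\frac{2aP(1-\rho^2)}{\rho V}+1-\frac2M.$$
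On $(0,1)$, the function $\phi$ increases strictly, and $\lambda(\rho)$ decreases strictly from $\infty$ to $-1$.

**Corollary 2.** *Let $a=b>0$, $P_1=P_2=P$ and $C_1=C_2=C$. The formula*
$$C^{\rm sum}=2C-\tfrac12\log\frac1{1-\rho^2}\qquad\text{at }C=\phi(\rho)\tag{11}$$
*holds in the following cases.*

1. *$a\le0.1$, $a^2P\le0.1$ and $0<\rho\le\bar\rho$, where $\lambda(\bar\rho)=6.5a^2(P+5)$. For these channels, $C^{\rm sum}=2C$ if and only if $C\le\frac12\log\big(1+\frac P{1+a^2P}\big)$.*
2. *$a<1$, $(1-a^2)P<1$, and $\rho$ lies in a sufficiently small open interval around $\rho_a$.*

*In both cases, the value (11) is strictly below $B^*$ whenever $\rho\ne\rho_a$.*

*Proof:* See Appendix D.

## IV. Numerical Results

The values below are rounded evaluations of the formulas in Section III, in bits. The first two channels are those considered in [1].

**The case $a=0.9$, $b=-0.9$, $P_1=P_2=10$, $C_1=C_2=C$.** For every $r$, at least one of $\theta_a,\theta_b$ is at least $0.81$. Also $C^{\rm sum}_{\rm MIMO}(\rho)\le\frac12\log(V_1V_2)\le\log19.1$. Theorem 1 therefore gives
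$$C^{\rm sum}\le0.19\log19.1+0.81\big(C+\tfrac12\log9.1\big)\approx2.099+0.81C.$$
The bound of [1] is $\min\{2C,\ C+1.730,\ 4.256\}$. Ours is smaller for $1.95\le C\le2.66$, by up to $0.11$ bit.

**The case $a=b=0.9$, $P_1=P_2=10$.** For $0\le\rho\le0.1$, we have $k=2$, $\zeta\le0.81$ and $\mu\ge0.82$ in (6). Theorem 2 gives the sum capacity for $0.535\le C_2\le0.606$ and $C_1\ge2.33$. At the right endpoint it is $2.329$, while [1] gives $2.336$.

**The case $a=b=0.1$, $P_1=P_2=10$, $C_1=C_2=C$.** Corollary 2 gives the sum capacity for all $C\le1.680$, and it falls below $2C$ beyond $C\approx1.6675$. The expression (3) is maximized at $\rho\approx0.0185$, where $r\approx0.0185$ and $C_\infty\approx3.449$. The bound of [1] reaches $C_\infty$ at $C\approx1.725$, but (5) shows that $C\ge3.379$ is necessary.

**The case $a=b=0.007$, $P_1=P_2=10^4$, $C_1=C_2=C$.** Take $\rho=0.01$ and $u_1=u_2=100$ in Theorem 3. Then $\lambda\approx1.057$, $\kappa\approx0.516$ and $\omega\approx0.020$, so (9) holds. The sum capacity at $C=\phi\approx6.356$ is $12.713$. At $C=6.64$, the bound (10) is $13.00$, while [1] gives $13.28$.

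## V. Conclusion

We have strengthened the bound of [1] by treating the backhaul constraints and the separate decoding of the users jointly. Under the stated conditions, the new bounds give the sum capacity in parts of the medium backhaul range. These parts are short intervals in our examples, although the bounds improve on [1] beyond them. The sum capacity for general parameters remains open.

## Appendix A: Proof of Theorem 1

Fix a sequence of codes achieving $R$. In all appendices we drop the superscript $n$, write $X=(X_1,X_2)$, and use $\lesssim$ for inequality up to $o(n)$. For a random sequence $A$, let $\|A\|^2=\sum_iE[A_i^2]$, and let $\operatorname{mmse}(A|B)=\|A-E[A|B]\|^2$. Let $\hat K$ be the time-averaged second moment matrix of the inputs, so that $\hat K_{kk}\le P_k$.

For a $2\times2$ matrix $J\succeq0$, let $Y_J$ be the output of the memoryless channel $x\mapsto Jx+\mathcal N(0,J)$. For $J=h_kh_k^T$, this channel is equivalent to that of user $k$. We use the I-MMSE relation in the following form.

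**Lemma 1** ([14], [15]). *Let $J(\tau)$, $0\le\tau\le1$, be continuously differentiable, and positive definite for $0<\tau<1$. Let $T$ be a function of the messages, and let $e_i(\tau)\in\mathbb R^2$ be the $i$th letter of $X-E[X|Y_{J(\tau)},T]$. Then*
$$I(X;Y_{J(1)}|T)-I(X;Y_{J(0)}|T)=\frac12\int_0^1\sum_iE\big[e_i(\tau)^TJ'(\tau)e_i(\tau)\big]\,d\tau.$$

**1) The two cuts.** Define
$$D_1=I(X;Y_1|W_2)-I(X;Y_2|W_2),\qquad D_2=I(X;Y_1|W_2,X_2)-I(X;Y_2|W_2,X_2).$$
By Fano's inequality,
$$nR\lesssim I(W_2;Y_2)+I(X;Y_1|W_2)=I(X;Y_2)+D_1.\tag{12}$$
Since $nR=H(X_2)+H(W_1,W_2|X_2)$, the same argument conditioned on $X_2$ gives
$$nR\lesssim nC_2+I(X;Y_2|X_2)+D_2.\tag{13}$$
By the maximum entropy property of the Gaussian law, for every real $t$,
$$I(X;Y_k)\le\tfrac n2\log(1+h_k^T\hat Kh_k),\qquad I(X;Y_2|X_2)\le\tfrac n2\log\Big(1+\frac{b^2}n\|X_1-tX_2\|^2\Big).\tag{14}$$

Pass to a subsequence along which $\hat K_{12}/\sqrt{P_1P_2}$ converges. The limit satisfies (2), and we may assume that it lies in $(-1,1)$. By continuity, it suffices to prove (4) up to $o(1)$ with $\rho=\hat K_{12}/\sqrt{P_1P_2}$. For this $\rho$ we have $\hat K\preceq K_\rho$.

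**2) Diagonalization.** We have
$$D=(V_1-1)+(V_2-1)+(1-ab)^2\det K_\rho>2|V_{12}|.$$
Thus $|r|<1$, and $r$ solves $V_{12}(1+r^2)=rD$. Put
$$p=\frac{h_1-rh_2}{\sqrt{1-r^2}},\qquad q=\frac{h_2-rh_1}{\sqrt{1-r^2}},\qquad \Sigma=(K_\rho^{-1}+h_2h_2^T)^{-1}.$$
The vectors $p,q$ are linearly independent, and $pp^T-qq^T=h_1h_1^T-h_2h_2^T$. The matrix inversion lemma gives
$$p^T\Sigma q=\frac{V_{12}(1+r^2)-rD}{(1-r^2)V_2}=0.$$
Let $\Pi_p=p^T\Sigma p$, $\Pi_q=q^T\Sigma q$ and $J(\tau)=(1-\tau)h_2h_2^T+\tau h_1h_1^T$. Then
$$K_\rho^{-1}+J(\tau)=(\Pi_p^{-1}+\tau)pp^T+(\Pi_q^{-1}-\tau)qq^T.\tag{15}$$

Consider Marton's scheme [20] for the broadcast channel, with a Gaussian input of covariance $K_\rho$ and auxiliaries $p^TX$ and $q^TX$. The auxiliaries are independent given $Y_2$, so the scheme achieves the sum rate
$$I(X;Y_2)+h(p^TX|Y_2)-h(p^TX|Y_1)=\tfrac12\log\big(V_2(1+\Pi_p)\big).$$
This equals $\frac12\log\det\big(I+K_\rho(h_2h_2^T+pp^T)\big)$, which is Sato's upper bound for noise correlation $r$. Hence (3) holds, and
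$$C^{\rm sum}_{\rm MIMO}(\rho)=\tfrac12\log\big(V_2(1+\Pi_p)\big).\tag{16}$$

**3) Combining the cuts.** Let
$$\mathcal E=\frac12\int_0^1\operatorname{mmse}(q^TX|Y_{J(\tau)},W_2)\,d\tau.$$
Since $\hat K\preceq K_\rho$, the linear estimator designed for $K_\rho$ and (15) give
$$\operatorname{mmse}(p^TX|Y_{J(\tau)},W_2)\le\frac n{\Pi_p^{-1}+\tau}.$$
Lemma 1 then yields $D_1\le\frac n2\log(1+\Pi_p)-\mathcal E$. By (12), (14) and (16),
$$nR\lesssim nC^{\rm sum}_{\rm MIMO}(\rho)-\mathcal E.\tag{17}$$

Suppose $|b|<1$. The first coordinates of $p$ and $q$ satisfy $p_1^2-q_1^2=1-b^2>0$, so $\theta_b=q_1^2/p_1^2$. If $q_1=0$, the second inequality in (4) follows from (17).

Otherwise, given $X_2$, estimating $q^TX$ is the same as estimating $q_1X_1$. Lemma 1 with $T=(W_2,X_2)$ gives
$$D_2=\frac{1-b^2}2\int_0^1\operatorname{mmse}(X_1|Y_{J(\tau)},W_2,X_2)\,d\tau\le\frac{1-b^2}{q_1^2}\,\mathcal E=\frac{1-\theta_b}{\theta_b}\,\mathcal E.$$
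By (13) and (14) with $t=\rho\sqrt{P_1/P_2}$,
$$nR\lesssim n\tilde f_B(\rho)+\frac{1-\theta_b}{\theta_b}\,\mathcal E.\tag{18}$$
Adding (17) and (18) with weights $1-\theta_b$ and $\theta_b$ cancels $\mathcal E$ and proves the second inequality in (4).

For $|b|>1$, exchange the users, which exchanges $p$ and $q$. For $|b|=1$, the inequality is $R\le f_B(\rho)$, which is part of (2). Exchanging the relays gives the first inequality in (4). ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

Here $\rho$ is the number in the theorem and need not be related to $\hat K$. Put $\tilde X=X_1-tX_2$ and $\hat P=\|\tilde X\|^2/n$. In the coordinates $(\tilde X,X_2)$, the gain vectors of users 1 and 2 are $(1,a+t)^T$ and $(b,1+bt)^T$.

**1) The path.** Let
$$v_1=\frac{(\tilde P,\ a+t)^T}{\sqrt{B_1}},\qquad v_2=\frac{(b\tilde P,\ 1+bt)^T}{\sqrt{B_2}}.$$
Define affine functions $\ell,m,s$ of $\tau\in[0,1]$ by
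$$\begin{bmatrix}\tilde P-\ell&m\\ m&s\end{bmatrix}=(1-\tau)v_2v_2^T+\tau v_1v_1^T.\tag{19}$$
Then $\ell$ decreases from $\tilde P/B_2$ to $\tilde P/B_1$. In the coordinates $x=(\tilde x,x_2)$, define $J(\tau)$ by
$$x^TJ(\tau)x=\frac{(\tilde x+mx_2)^2}{\ell}-\frac{\tilde x^2}{\tilde P}+sx_2^2.$$
Substitution shows that $J(0)$ and $J(1)$ are the channels of users 2 and 1. Moreover,
$$J_{11}=\frac{\tilde P-\ell}{\ell\tilde P},\qquad \det J=\frac{(\tilde P-\ell)s-m^2}{\ell\tilde P}.$$
Since $ab\ne1$, the vectors $v_1,v_2$ are linearly independent. Hence (19), and with it $J(\tau)$, is positive definite for $0<\tau<1$.

Let $\alpha=v_1v_1^T-v_2v_2^T$ and $\delta=\tilde P^2(1-ab)^2/(B_1B_2)$. Then
$$\alpha_{11}=\tilde P^2\Big(\frac1{B_1}-\frac{b^2}{B_2}\Big)>0,\qquad \alpha_{12}^2=\zeta\delta,\qquad \det\alpha=-\delta,\qquad P_2\alpha_{22}=\frac{V_1}{B_1}-\frac{V_2}{B_2}.$$
In particular $\alpha_{11}\alpha_{22}=(\zeta-1)\delta$. Therefore $k=2$ means $\zeta<1$, and $k=1$ means $\zeta>1$.

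Put $\xi=(\tilde X+mX_2)/\ell$. Differentiating the definition of $J$ shows that the quadratic form $J'(\tau)$ has matrix $\alpha$ in the coordinates $(\xi,X_2)$.

Let $e_\xi,e_2$ be the errors of the conditional means of $\xi,X_2$ given $(Y_{J(\tau)},W_2)$. For every real $c$, we have
$$\operatorname{mmse}(\xi|Y_{J(\tau)},W_2,X_2)\le\|e_\xi+ce_2\|^2.$$
Lemma 1 now gives
$$\begin{aligned}(1-\mu)D_1+\mu D_2\le\frac12\int_0^1\Big[&(1-\mu)\big(\alpha_{11}\|e_\xi\|^2+2\alpha_{12}\langle e_\xi,e_2\rangle+\alpha_{22}\|e_2\|^2\big)\\&+\mu\alpha_{11}\|e_\xi+ce_2\|^2\Big]d\tau.\end{aligned}\tag{20}$$

**2) Bounding the integral.** With $y_1=1$ and $y_2=b$, define
$$L_i=\tfrac12\log B_i+\frac{y_i^2(\hat P-\tilde P)}{2B_i},\qquad \bar L_i=\tfrac12\log V_i+\frac{h_i^T(\hat K-K_\rho)h_i}{2V_i}.$$
By (14) and the concavity of the logarithm, $I(X;Y_i)\le n\bar L_i$ and $I(X;Y_2|X_2)\le nL_2$.

The first component of $Y_{J(\tau)}$ equals $\xi-\tilde X/\tilde P$ plus independent noise of variance $1/\ell-1/\tilde P$. Using it as an estimate of $\xi$, we obtain
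$$\frac{\alpha_{11}}2\int_0^1\|e_\xi\|^2d\tau\le\frac{n\alpha_{11}}2\int_0^1\Big(\frac1\ell+\frac{\hat P-\tilde P}{\tilde P^2}\Big)d\tau=n(L_1-L_2).\tag{21}$$
This estimate does not use $W_2$. There are two cases.

a) If $k=2$, take $c=-(1-\mu)\alpha_{12}/(\mu\alpha_{11})$. The integrand in (20) becomes
$$\alpha_{11}\|e_\xi\|^2+\frac{(1-\mu)\delta}{\alpha_{11}}\Big(\frac\zeta\mu-1\Big)\|e_2\|^2.$$
The second term is nonpositive by (6). Hence $(1-\mu)D_1+\mu D_2\le n(L_1-L_2)$.

b) If $k=1$, take $c=0$. The integrand is a quadratic form with first diagonal entry $\alpha_{11}>0$ and determinant $(1-\mu)\delta(\mu\zeta-1)\ge0$. It is positive semidefinite, so removing $W_2$ from the conditioning cannot decrease it. Lemma 1 with constant $T$, together with (21), gives
$$(1-\mu)D_1+\mu D_2\le(1-\mu)\big[I(X;Y_1)-I(X;Y_2)\big]+\mu n(L_1-L_2).$$

In both cases, adding (12) and (13) with weights $1-\mu$ and $\mu$ yields
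$$R\le\mu C_2+L_1+(1-\mu)(\bar L_k-L_k)+o(1).\tag{22}$$

**3) Maximizing over $\hat K$.** The right side of (22) is affine in $\hat K$. With $w=(1,-t)^T$, twice its gradient is
$$\frac{1-\mu}{V_k}h_kh_k^T+\Big(\frac1{B_1}-\frac{(1-\mu)y_k^2}{B_k}\Big)ww^T\succeq0.$$
The off-diagonal entry is $[(1-\mu)\chi_k'(\rho)-\rho P_1/B_1]/\sqrt{P_1P_2}$, which vanishes by (6). Since $\hat K_{ii}\le P_i$, the right side is largest at $\hat K=K_\rho$. This proves (7).

**4) Achievability.** Relay 1 receives all the data, and Relay 2 receives a part of rate below $C_2=\chi_k(\rho)$. This part selects a Gaussian codeword $X_2$. Relay 1 sends $tX_2+\tilde X$, where $\tilde X$ has power $\tilde P$ and carries data for user 1. User $k$ decodes $X_2$, treating $\tilde X$ as noise.

If $k=1$, user 1 then subtracts $X_2$. If $k=2$, Relay 1 uses dirty-paper coding [21] against $X_2$, as in the cognitive scheme of [22]. In either case $\tilde X$ supports any rate below $\frac12\log B_1$. This proves Theorem 2. ∎

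**5) Proof of Corollary 1.** The hypothesis $a^2(1+b^2P_1)\ne1+P_1$ says that $\chi_1(0)\ne\chi_2(0)$, so $\zeta\ne1$ at $\rho=0$. Also $\chi_k'(0)=a_k\sqrt{P_1P_2}/V_k\neq0$.

As $\rho\to0$ with the sign of $a_k$, the value of $\mu$ determined by (6) tends to $1$ from below. Thus (6) holds for all such small $\rho$, and $\chi_k(\rho)$ covers an interval. Theorem 2 gives the stated capacity.

For strictness, consider the quotient
$$\frac{x^T(K_\rho^{-1}+h_1h_1^T)x}{x^T(K_\rho^{-1}+h_2h_2^T)x}.$$
By (15), its maximum is $1+\Pi_p$ and its minimum is $1-\Pi_q<1$. Their product is $V_1/V_2$, so $V_2(1+\Pi_p)>V_1$.

At $x=(1,0)^T$ the quotient equals $B_1/B_2$, and this point is stationary only if $\nu=0$. Since $\nu$ is a nonzero polynomial in $\rho$, we have $1+\Pi_p>B_1/B_2$ for small $\rho\ne0$.

By (16), it follows that $C^{\rm sum}_{\rm MIMO}(\rho)>C^{\rm sum}$ for either value of $k$. Also $f_A(\rho)>C_1\ge C^{\rm sum}$, and $f_C(\rho)>C^{\rm sum}$ because $\psi(\rho)<C_2$ for small $\rho$. Finally, $f_B(\rho)=C^{\rm sum}$. Moving $\rho$ slightly toward $0$ makes all four functions exceed $C^{\rm sum}$, so $B^*>C^{\rm sum}$. ∎

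## Appendix C: Proof of Theorem 3

**Lemma 2.** *Let $A$ be a random vector with finite second moment, and let $N\sim\mathcal N(0,v'I)$ be independent of $A$. For every vector $m$ and every $v>0$,*
$$D\big(P_{A+N}\,\|\,\mathcal N(m,(v+v')I)\big)\le\frac v{v+v'}\,D\big(P_A\,\|\,\mathcal N(m,vI)\big).$$

This is the EPI in the form $h(\sqrt\eta A'+\sqrt{1-\eta}N')\ge\eta h(A')+(1-\eta)h(N')$ [23], applied with $A'=(A-m)/\sqrt v$, $N'=N/\sqrt{v'}$ and $\eta=v/(v+v')$.

**1) Auxiliary variables.** Let $N,N_1,N_2,\tilde U_1,\tilde U_2$ be independent white Gaussian sequences with variances $1,u_1,u_2,\sigma_1^2,\sigma_2^2$, independent of the messages. Put $d_k=M_k/(\beta_ku_k)$ and
$$Z=g_1X_1+g_2X_2+N,\qquad S_k=X_k+N_k,\qquad U_k=c_kN+d_kN_k+\tilde U_k.$$
Each $U_k$ has unit variance, so this coupling does not change either decoder's error probability.

Let $Q$ be the law obtained by replacing the code with i.i.d. $\mathcal N(0,K_\rho)$ inputs. In this appendix, $q$ denotes densities under $Q$, while $p$ and all expectations refer to the code. The law $Q$ has two properties.

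(a) Given $Z$, the inputs are independent, with variances $(1-\rho)P_k$. Indeed, for $g=(g_1,g_2)^T$, the matrix $K_\rho^{-1}+gg^T$ is diagonal with entries $1/((1-\rho)P_k)$.

(b) $X_k\to Y_k\to(S_k,Z)$ is a Markov chain. To check this for $k=1$, write $X_2=\rho\sqrt{P_2/P_1}\,X_1+X_2^\perp$. Then
$$Y_1=\beta_1X_1+\Xi,\qquad Z=g_1(1+\rho)X_1+g_2X_2^\perp+N,$$
where $\Xi=aX_2^\perp+U_1$ has variance $M_1$. The choices of $d_1$ and $c_1$ make $S_1-Y_1/\beta_1$ and $Z-g_1(1+\rho)Y_1/\beta_1$ uncorrelated with $\Xi$. They are also uncorrelated with $X_1$, and hence independent of $(X_1,Y_1)$.

For a noisy observation $A$ and a list $B$ of variables, define
$$\Delta(A|B)=E\log\frac{p(A|B)}{q(A|B)}\ge0,$$
where any message in $B$ is omitted from $q(A|B)$. These divergences are finite because $X$ takes finitely many values. We repeatedly use the identity
$$I(A;B|B')=E\log\frac{q(A|B,B')}{q(A|B')}+\Delta(A|B,B')-\Delta(A|B').\tag{23}$$
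Abbreviate
$$I_Z=I(X_1;X_2|Z),\qquad \Delta_k=\Delta(S_k|Z),\qquad \Theta_k=\Delta(Y_k,S_k|X_k,W_k,Z),$$
$$\iota_0=E\log\frac{q(X_1,X_2)}{q(X_1)q(X_2)},\qquad \iota_k=E\log\frac{q(X_k|Y_k)}{q(X_k)}.$$

**2) The backhaul bound.** We have
$$I(X_1;X_2)=I_Z+I(X_1;Z)+I(X_2;Z)-I(X;Z).$$
Apply (23) to the last three terms. Bayes' rule and (a) give
$$I(X_1;X_2)=I_Z+\iota_0+\Delta(Z|X_1)+\Delta(Z|X_2)-\Delta(Z).$$
Fano's inequality gives $nR\lesssim H(X)\le n(C_1+C_2)-I(X_1;X_2)$. Therefore
$$nR\lesssim n(C_1+C_2)-\iota_0-I_Z+\Delta(Z).\tag{24}$$

**3) The genie bound.** Again by Fano's inequality,
$$nR\le I(X;Z)+\sum_kH(W_k|Z)\lesssim I(X;Z)+\sum_kI(X_k,W_k;Y_k,S_k|Z).$$
By (23) and (b),
$$I(X;Z)=E\log\frac{q(X|Z)}{q(X)}-\Delta(Z),$$
$$I(X_k,W_k;Y_k,S_k|Z)=E\log\frac{q(X_k|Y_k)}{q(X_k|Z)}+\Theta_k-\Delta(Y_k,S_k|Z).$$
Using (a) and $\Delta(Y_k,S_k|Z)\ge\Delta_k$, we obtain
$$nR\lesssim\iota_1+\iota_2-\iota_0-\Delta(Z)+\Theta_1+\Theta_2-\Delta_1-\Delta_2.\tag{25}$$

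**4) Bounding $\Theta_k$.** We claim that
$$\Theta_k\lesssim\kappa_k(\Delta_{\bar k}+I_Z).\tag{26}$$
Take $k=1$. Substitution gives $a-c_1g_2=\tilde a_1$, and hence
$$Y_1=c_1Z+d_1S_1+(1-c_1g_1-d_1)X_1+T,\qquad T=\tilde a_1X_2+\tilde U_1.$$
Given $(X_1,Z)$, the pair $(Y_1,S_1)$ is an invertible affine function of $(T,N_1)$. Under both laws, $N_1$ has the same distribution and is independent of $T$ and of the conditioning variables. Thus $\Theta_1=\Delta(T|X_1,W_1,Z)$. If $\tilde a_1=0$, this is zero and (26) holds.

Otherwise, given $(X_1,W_1,Z)$, the sequence $T/\tilde a_1$ is distributed as $S_2$ plus independent Gaussian noise of variance $\sigma_1^2/\tilde a_1^2-u_2>0$. By (a), $q(S_2|X_1,Z)=q(S_2|Z)$ is Gaussian with variance $(1-\rho)P_2+u_2$. Apply Lemma 2 for each value of $(X_1,W_1,Z)$, with
$$\eta=\frac{(1-\rho)P_2+u_2}{(1-\rho)P_2+\sigma_1^2/\tilde a_1^2}=\frac{\kappa_1}{1+\kappa_1}.$$
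This gives
$$\Theta_1\le\eta\,\Delta(S_2|X_1,W_1,Z)=\eta\big[\Delta_2+I(S_2;X_1,W_1|Z)\big]\le\eta\big[\Delta_2+I_Z+H(W_1|X_1,Z)\big],$$
where the last step uses the Markov chain $X_1\to(X_2,Z)\to S_2$.

The term $H(W_1|X_1,Z)$ accounts for the part of $W_1$ carried by Relay 2. User 1 must decode this part too, so Fano's inequality and (23) give
$$H(W_1|X_1,Z)\lesssim I(W_1;Y_1,S_1|X_1,Z)=\Theta_1-\Delta(Y_1,S_1|X_1,Z)\le\Theta_1.$$
Hence $(1-\eta)\Theta_1\lesssim\eta(\Delta_2+I_Z)$, which is (26). The case $k=2$ is symmetric.

**5) Bounding $\Delta(Z)$.** We claim that
$$\Delta(Z)\le\omega(\Delta_1+\Delta_2+I_Z).\tag{27}$$
If $\rho=0$, then $\Delta(Z)=0$. Otherwise, let $\gamma=g_1^2u_1+g_2^2u_2$ and
$$Z^\circ=\frac{\gamma Z+g_1S_1+g_2S_2}{1+\gamma}.$$
This is $g^TX$ plus Gaussian noise of variance $\gamma/(1+\gamma)$. Adding independent Gaussian noise of variance $1/(1+\gamma)$ reproduces the distribution of $Z$ under both laws.

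Under $Q$, the variance of $Z$ is $(1+\rho)/(1-\rho)$. Lemma 2 and data processing therefore give
$$\Delta(Z)\le\frac\omega{1+\omega}\Delta(Z^\circ)\le\frac\omega{1+\omega}\big[\Delta(Z)+\Delta(S_1,S_2|Z)\big].$$
By (a), $\Delta(S_1,S_2|Z)=\Delta_1+\Delta_2+I(S_1;S_2|Z)\le\Delta_1+\Delta_2+I_Z$. Rearranging proves (27).

**6) Combining the bounds.** Add $\lambda$ times (24) to (25), and use (26):
$$\begin{aligned}(1+\lambda)nR\lesssim{}&\lambda n(C_1+C_2)+\iota_1+\iota_2-(1+\lambda)\iota_0\\&+(\lambda-1)\Delta(Z)-(1-\kappa_2)\Delta_1-(1-\kappa_1)\Delta_2-(\lambda-\kappa_1-\kappa_2)I_Z.\end{aligned}$$
The second line is nonpositive by (27) and (9).

Gaussian log-densities are quadratic, so $[\iota_1+\iota_2-(1+\lambda)\iota_0]/n$ is an affine function $L(\hat K)$. Let $F(K)$ be
$$I(X_1;Y_1)+I(X_2;Y_2)-(1+\lambda)I(X_1;X_2),$$
evaluated for a single Gaussian input letter of covariance $K$. The difference $L(K)-F(K)$ is a linear combination of divergences between Gaussian laws induced by $K$ and by $K_\rho$. It is therefore of second order in $K-K_\rho$, so $L$ is the tangent plane of $F$ at $K_\rho$.

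By (8), $L$ does not depend on $\hat K_{12}$ and is nondecreasing in $\hat K_{11}$ and $\hat K_{22}$. Hence
$$L(\hat K)\le F(K_\rho)=\phi_1+\phi_2-(1+\lambda)\psi(\rho),$$
which proves (10).

**7) Achievability.** Use Marton's code [20] with the two jointly Gaussian inputs as the auxiliaries, a special case of the schemes in [6], [7]. Codebook $k$ has rate $\tilde R_k<\phi_k=C_k$ and is divided into bins indexed by $W_k$.

The source finds a jointly typical pair of codewords in the two selected bins and sends each relay its codeword index. The search succeeds with probability tending to one if $\tilde R_1+\tilde R_2-R>\psi(\rho)$. User $k$ decodes reliably because $\tilde R_k<I(X_k;Y_k)$. With the usual vanishing power backoff, every $R<\phi_1+\phi_2-\psi(\rho)$ is achievable. ∎

## Appendix D: Proof of Corollary 2

Take $\lambda=\lambda(\rho)$ and $u_1=u_2=u$. By symmetry,
$$\frac{\partial(\phi_1+\phi_2)}{\partial P_k}=\frac1{2P}\Big(\frac1M-\frac1V\Big)>0,$$
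so (8) holds. We have $\beta=1+a\rho\ge1$, $j=\rho/((1-\rho^2)P)$, and
$$(1+\lambda)j=\frac{2a}V+\frac{2a^2\rho}M,\qquad c^2=\frac{j(1+\rho)^2}{\beta^2}\big[1-a(1-a)(1-\rho)P\big]^2.\tag{28}$$

**1) The first case.** Let $x=a^2P\le0.1$. Since $\rho\le jP$, $V\ge1+P$ and $M\ge1$, equation (28) gives
$$(1+\lambda-2x)j\le\frac{2a}{1+P}.\tag{29}$$
As $\lambda\ge0$ and $(1-2x)(1+P)\ge1$, we get $j\le2a$. Hence $|\tilde a|\le(1+\rho)a$.

By (29), we also have $j\le j_0/(1+P)$, where we may always take $j_0=1/4$, and $j_0=1/9$ if $\lambda\ge1$. It follows that $\rho\le j_0$ and $(1+\rho)^2\le1+P$. By (28),
$$c^2\le j_0(1+\rho)^2\max\Big\{\frac1{1+P},\,x\Big\}\le j_0.$$
Since $M/\beta\le1+x$,
$$\kappa\le\frac{(1+j_0)x+(1+j_0)^2a^2u}{1-c^2-(1+x)^2/u-(1+j_0)^2a^2u}.\tag{30}$$
The denominator is a lower bound on $\sigma^2-\tilde a^2u$, and it is positive in each case below.

a) Suppose $6.5a^2(P+5)\le\lambda\le1$. Take $u=4$ and $j_0=1/4$. The denominator in (30) is at least $0.385$, so $\kappa\le3.25a^2(P+5)$. Thus $2\kappa\le\lambda\le1$, and (9) holds.

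b) Suppose $\lambda>1$. Take $u=2$ and $j_0=1/9$. Then
$$\omega\le2j(P+2)\frac{1+\rho}{1-\rho}\le\frac59.$$
By (29) and $4a\rho/(1+P)\le4aj\le1.8j$,
$$(\lambda-1)j\le\frac{2a}{1+P}-1.8j\le\frac{2a}{1+P}\cdot\frac{1-\rho}{1+\rho}.$$
Therefore $(\lambda-1)\omega\le4a(P+2)/(P+1)$. The resulting bounds are as follows.

| Range | $x\le$ | $c^2\le$ | Denominator of (30) $\ge$ | $\kappa\le$ | $(\lambda-1)\omega\le$ |
|---|---|---|---|---|---|
| $P\le3$ | $0.03$ | $0.112$ | $0.332$ | $0.18$ | $0.8$ |
| $P\ge3$ | $0.1$ | $0.035$ | $0.335$ | $0.41$ | $0.5$ |

In both rows, $\kappa+(\lambda-1)\omega\le1$. Since $2\kappa\le1$ and $\omega\le1$, the second inequality in (9) also holds.

Theorem 3 now gives (11) for $0<\rho\le\bar\rho$. For $C\le\phi(0)$, independent Gaussian codebooks achieve $2C$. For $C>\phi(0)$, choose $\rho\in(0,\bar\rho]$ with $\phi(\rho)\le C$. Then (10) gives $C^{\rm sum}\le2C-\psi(\rho)<2C$.

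**2) The second case.** At $\rho=\rho_a$ we have $j=a$. Substitution gives
$$\tilde a=0,\qquad M=\beta,\qquad c^2=a,\qquad \lambda=\frac{1-(1-\rho_a^2)P}{1+(1-\rho_a^2)P}.$$
Here $(1-\rho_a^2)P=\rho_a/a$, and $\rho_a<a$ is equivalent to $(1-a^2)P<1$. Hence $0<\lambda<1$.

For $u=2/(1-a)$, we have $\sigma^2=(1-a)/2>0$ and $\kappa=0$. All inequalities required by Theorem 3 are strict at $\rho_a$. By continuity they hold on an open interval around $\rho_a$, which gives (11).

**3) Strictness.** Let $C=\phi(\rho)$, with $\rho\neq\rho_a$ in either case. For a Gaussian input of covariance $K_\rho$,
$$f_A(\rho)-C^{\rm sum}=f_B(\rho)-C^{\rm sum}=I(X_1;Y_1|X_2)-I(X_1;Y_1)+I(X_1;X_2)=I(X_1;X_2|Y_1).$$
This is positive, because the off-diagonal entry of $K_\rho^{-1}+h_1h_1^T$ is $a-j\ne0$.

Since $\chi_2(\rho)=C$, the dirty-paper scheme of Appendix B gives $C^{\rm sum}_{\rm MIMO}(\rho)\ge f_B(\rho)$. Finally, $f_C(\rho)=C^{\rm sum}$. Decreasing $\rho$ slightly makes all four functions exceed $C^{\rm sum}$, so $B^*>C^{\rm sum}$. ∎
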